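# Removing Feasible Envy with Few Donors: Linear Problems with Uncomputable Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Kizilkale's sequential algorithm reaches a Pareto efficient and feasibly fair point of $M$ objectives in $O(M^2)$ iterations. Feasible envy concerns two agents at a time, yet one iteration may take from all $M-1$ other agents. We study the algorithm when it may take from only $k$ donors, for affine objectives on a polytope and exactly solved iterations. If every choice of agent and donors recurs and ties go to the nearest optimizer, the costs still converge to a Pareto efficient and feasibly fair vector. Finite termination, however, can fail for every $k\le M-2$. Our main result holds when $M\ge 2k+m$, where $m$ is an absolute constant. On one fixed rational problem, a rational starting point can make the poorest agent's utility converge to any left-computably-enumerable number in $[0,1]$, whatever the order in which the choices recur. So the limit can be uncomputable, there is no computable rate of convergence, and termination is undecidable.

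## 1 Introduction

We consider the multiple-objective problem

$$\text{Minimize}_x\ f(x)=(f_1(x),\dots,f_M(x))\quad\text{subject to } x\in Z. \tag{1}$$

Agent $j$ has cost $f_j$ and utility $-f_j$, so the poorest agent is the one with the largest cost. We call (1) *linear* if $Z$ is a nonempty polytope and every $f_j$ is affine. We call it *rational* if its data are rational. We write $P=f(Z)$.

Kizilkale [1] defined feasible envy and gave an algorithm that removes it. The agents take turns to lower their own costs at the expense of richer agents. For continuous, strictly quasi-convex objectives on a compact convex domain, Lemmas 3–5 of [1] state that the algorithm stops within $2M^2$ iterations at a Pareto efficient and feasibly fair point. We read strict quasi-convexity in the classical sense, that $f_j(x)<f_j(y)$ implies $f_j<f_j(y)$ on the open segment from $x$ to $y$. This covers linear problems.

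The algorithm uses more power than its goal appears to need. Feasible envy is a complaint against one agent, and the remedy must leave all others unharmed. An iteration of the algorithm may harm everyone who is richer. It is natural to try to improve the result of [1] by allowing only one donor per iteration, or a few.

We show that on linear problems the efficiency and fairness of the limit survive this change, but the iteration bound fails as soon as one donor is removed. If fewer than half of the agents, by a constant margin, may donate, then the algorithm can simulate any Turing machine. Its limit can be a number such as Chaitin's halting probability, although the problem and all iterates are rational. Reordering the iterations does not help, because in our example at most one move is available at any time.

Closely related updates, which take bandwidth from all faster sessions, were studied for networks by Afek, Mansour and Ostfeld [2]. Fatourou, Mavronicolas and Spirakis [3] proved tight quadratic bounds for their oblivious scheduling. Transfers between two agents appear in Hammond's equity axiom [4] and in Stearns's convergent schemes for cooperative games [5]. We know of no earlier undecidability result for such fairness dynamics.

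Computable monotone sequences with uncomputable limits are due to Specker [6]. Boche, Pohl and Poor [7] obtained uncomputable limits for block Gauss–Seidel methods on a specially built computable function, whereas our input is a finite list of rational linear data. Piecewise affine maps are known to simulate Turing machines [8], but there the map may be designed freely. Our construction borrows two ideas. One is running a machine at a shrinking scale, as in Asarin and Maler [9]. The other is testing for zero by firing a Petri net transition as far as possible, which Berthomieu and Zaitsev [10] did for integer markings.

Section 2 describes the points at which transfers from $k$ donors stop. Section 3 gives the algorithm and the main theorems, and Section 4 proves them.

## 2 Fairness

All problems below are linear, and $1\le k\le M-1$. A change from the cost vector $u$ to $v$ *harms* agent $j$ if $v_j>u_j$.

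### 2.1 Feasible Envy

We take the definition in the form used in the proof of [1, Lemma 5].

**Definition 1.** *Feasible Envy. At $u\in P$, agent $i$ feasibly envies agent $j$ if $u_i>u_j$ and some $v\in P$ has $v_i<u_i$, $v_j\le u_i$ and $v_l\le u_l$ for all $l\ne i,j$. If there is no such pair, $u$ is feasibly fair.*

**Definition 2.** *Stability. A vector $u\in P$ is $k$-stable if there are no $v\in P$ and agent $i$ with $v_i<u_i$ such that the change to $v$ harms at most $k$ agents, each having $u_j<u_i$.*

**Lemma 1.** *A vector is $1$-stable if and only if it is Pareto efficient and feasibly fair. In particular, every $k$-stable vector has both properties.*

Proof. A vector that dominates $u$ or witnesses envy violates $1$-stability. Conversely, let $v$ and $i$ violate it. If nobody is harmed, $v$ dominates $u$. If $j$ is harmed, then $u+\varepsilon(v-u)$ witnesses that $i$ envies $j$, for small $\varepsilon>0$. □

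The set of stable vectors can be large, and its size has a threshold near $k=M/2$.

**Theorem 1.** *Let $1\le k\le M-2$. Over all linear problems with $M$ objectives, the largest dimension of a convex set of $k$-stable vectors is $\max(1,\,M-2k-1)$.*

Proof. Let $Q$ be such a set, with dimension $r\ge2$ and direction space $V$. Choose $u$ in the relative interior of $Q$, outside every hyperplane $\{u_i=u_j\}$ that does not contain $Q$. Number the agents so that $u_1\ge\dots\ge u_M$.

Suppose the first nonzero entry $d_i$ of some $d\in V$ is negative. If $d_j>0$, then $j>i$, and $u_j\ne u_i$ because $d_j\ne d_i$. Hence $u_j<u_i$. Since $u+\varepsilon d\in P$ for small $\varepsilon>0$, stability forces $d$ to have at least $k+1$ positive entries.

Take a plane $W\subseteq V$ on which the last $r-2$ coordinates vanish. Let $i$ be the first coordinate that does not vanish on $W$. Choose $e\in W$ with $e_i<0$, and a nonzero $d\in W$ with $d_i=0$ whose first nonzero entry is negative. Both $d$ and $-d+\varepsilon e$ have at least $k+1$ positive entries. For small $\varepsilon>0$ the two sets of positions are disjoint, and neither contains $i$. Thus $M\ge(r-2)+2(k+1)+1$, which gives $r\le M-2k-1$.

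Dimension one is attained by $Z=[0,1]$, $f_1=3-x$ and $f_j=x$ for $j\ge2$. Any change harms either the poorest agent or $M-1$ agents.

For $r=M-2k-1\ge2$ we use Gale's lemma [11]: there are $2h+r-1$ vectors in $\mathbb R^r$ such that every open half-space bounded by a hyperplane through the origin contains at least $h$ of them. Take $h=k+1$ and use these $M$ vectors as linear objectives on $[0,1]^r$. Every change of $x$ harms at least $k+1$ agents. So $P$ has dimension $r$ and all of its points are $k$-stable. □

## 3 The Algorithm

---

**Algorithm 1** Sequential envy removal with $k$ donors

**Input:** a linear problem (1) and a point $x_0\in Z$.

For $t=1,2,\dots$, with $u=f(x_{t-1})$:

1. Choose an agent $i$ and a set $D$ of $k$ other agents.
2. Solve
$$\begin{array}{ll}\text{Minimize}& f_i(x)\\ \text{subject to}& x\in Z,\\ & f_j(x)\le\max(f_i(x),u_j)\quad\text{for } j\in D,\\ & f_j(x)\le u_j\quad\text{for } j\notin D.\end{array}$$
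3. If the optimum is below $u_i$, let $x_t$ be an optimizer that minimizes $\|f(x)-u\|_1$. Otherwise let $x_t=x_{t-1}$.

---

For $k=M-1$ and cyclic choice of $i$, this is Kizilkale's algorithm with a rule for ties added. The rule only prevents needless changes, and our examples do not depend on it.

A point, or its cost vector, is *admissible* if it satisfies the constraints of step 2. An iteration that changes the point is a *move*. If a move from $u$ to $v$ harms $j$, then

$$u_j<v_j\le v_i<u_i. \tag{2}$$

So the largest cost never rises, and no move leaves a $k$-stable vector. Conversely, if $v$ and $i$ violate stability, then $u+\varepsilon(v-u)$ is admissible for small $\varepsilon>0$ whenever $D$ contains the harmed agents. Hence the $k$-stable vectors are exactly those with no available move.

A rule for step 1 is *exhaustive* if it chooses every pair $(i,D)$ infinitely often. It may depend on the whole problem and on the history.

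**Theorem 2.** *For linear problems the following hold.*

*(a) For every $k$ and every exhaustive rule, $f(x_t)$ converges to a $k$-stable vector, which is Pareto efficient and feasibly fair.*

*(b) For $k=M-1$ and cyclic choice, all moves occur in the first $M^2$ iterations, and the final point minimizes the largest cost.*

*(c) For every $1\le k\le M-2$ there are a rational problem and a rational start from which no finite sequence of iterations reaches a $k$-stable vector.*

Part (b) is essentially [1, Lemma 3] for linear problems. We include a short proof to keep the comparison self-contained.

An *enumerator* is a Turing machine that prints a finite or infinite list of integers $b_1,b_2,\dots\ge0$ with $\sum_j2^{-b_j}\le1$. It may or may not halt. We call this sum its *weight*. Our main result is the following.

**Theorem 3.** *There is a constant $m$ such that for all $k\ge1$ and $M\ge2k+m$ there is a rational linear problem with $M$ objectives and the following properties. Agent 1 is the poorest agent at every point, and from every start Kizilkale's algorithm gives this agent utility $1$ within $M^2$ iterations. From any enumerator $E$ one can compute a rational start $x_E$ such that, under every exhaustive rule, Algorithm 1 with $k$ donors*

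*(a) makes the same sequence of moves, each to the unique optimizer of step 2;*

*(b) makes finitely many moves if and only if $E$ halts;*

*(c) gives agent 1 a utility that converges to the weight of $E$.*

A real number is *left-computably-enumerable* (left-c.e.) if it is the limit of a computable nondecreasing sequence of rationals. A run is *computable* if its iterates form a computable sequence of rational points.

**Corollary 1.** *Fix a problem from Theorem 3, and use $k$ donors and exhaustive rules.*

*(a) A number in $[0,1]$ is the limiting utility of the poorest agent in some computable run if and only if it is left-c.e.*

*(b) For some rational start this limit is uncomputable under every rule. No computable sequence of rationals $\varepsilon_t\to0$ bounds the distance to it after $t$ moves.*

*(c) Given a rational start, it is undecidable whether the number of moves is finite. No algorithm finds the limiting utility of the poorest agent with error less than $1/2$.*

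## 4 Analysis

### 4.1 Convergence and Termination

The first lemma combines two standard tools, conformal decomposition [12] and a steeply weighted sum of sorted costs [13].

**Lemma 2.** *Under any rule, $\sum_t\|f(x_t)-f(x_{t-1})\|_1<\infty$.*

Proof. Write $P=\{v:Gv\le g\}$, where the rows of $G$ include all unit vectors. For each choice of signs $\sigma_r=\pm1$, fix a finite generating set of the cone $\{d:\sigma_r(Gd)_r\ge0\text{ for all }r\}$. Let $K\ge1$ bound $\|e\|_1/|e_i|$ over all these generators $e$ and all $i$ with $e_i\ne0$.

Consider a move of agent $i$ from $u$ to $v$, with gain $\gamma=u_i-v_i$. Write $v-u$ as a nonnegative combination of the generators of one cone. Let $d'$ be the sum of the terms whose $i$th coordinate is nonzero. Then $d'_i=-\gamma$ and $\|d'\|_1\le K\gamma$.

Each entry of $G(u+d')$ lies between the corresponding entries of $Gu$ and $Gv$. Thus $u+d'\in P$, and its $j$th coordinate lies between $u_j$ and $v_j$. It is therefore admissible and optimal. The rule for ties gives $\|v-u\|_1\le K\gamma$.

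Let $z_{[1]}\ge\dots\ge z_{[M]}$ be the sorted entries of $z$, and put

$$\Psi(z)=\sum_{s=1}^M(2K)^{M-s}z_{[s]}.$$

The function $\theta\mapsto\Psi(u+\theta(v-u))$ is continuous and piecewise affine on $[0,1]$. On a piece with a fixed sorting order, its slope is $\sum_j\omega_j(v_j-u_j)$, where $\omega_j\ge1$ is the weight of the position of agent $j$.

By (2), a harmed agent $j$ has a smaller cost than $i$ for all $\theta<1$, so $\omega_j\le\omega_i/(2K)$. The slope is thus at most $-\omega_i\gamma+\omega_i\gamma/2\le-\gamma/2$. It follows that $\Psi(u)-\Psi(v)\ge\|v-u\|_1/(2K)$. Since $\Psi$ is bounded on $P$, the sum is finite. □

**Proof of Theorem 2.** (a) By Lemma 2 the costs converge to some $u^*\in P$. Suppose $v$ and $i$ violate its stability, with harmed set $H$. By moving $v$ towards $u^*$ we may assume $v_j<v_i$ for all $j\in H$. Put $d=(v-u^*)/2$.

Since $P$ is a polytope, $2u-u^*\in P$ for all $u\in P$ near $u^*$. Averaging with $v$ gives $u+d\in P$. The change from $u$ to $u+d$ harms exactly $H$, and $(u+d)_j<(u+d)_i$ for $j\in H$ when $u$ is near $u^*$. Fix a donor set $D\supseteq H$ for $i$. Every sufficiently late choice of $(i,D)$ lowers the cost of $i$ by at least $|d_i|$, which contradicts convergence. So $u^*$ is $k$-stable, and Lemma 1 applies.

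(b) A nonempty compact convex set $P$ contains a min-max fair vector $v$ [14]. This means that whenever $u\in P$ and $u_j<v_j$, some $l$ has $u_l>v_l\ge v_j$. In particular, $v$ minimizes the largest cost. Let $\mu_1>\dots>\mu_h$ be its distinct entries, and call $M$ consecutive iterations a sweep.

We claim that from the end of sweep $s$ onwards, $u_j\le\max(v_j,\mu_s)$ for all $j$. By min-max fairness, these inequalities imply $u_j=v_j$ whenever $v_j\ge\mu_s$.

By induction, from the start of sweep $s$ the agents with $v_j>\mu_s$ keep the costs $v_j$, and so make no moves. Suppose another agent $i$ is chosen and $u_i>\mu_s$. The point of the segment $[u,v]$ with $i$th coordinate $\mu_s$ has $j$th coordinate at most $\max(u_j,\mu_s)$, so it is admissible. Hence every agent with $v_i\le\mu_s$ ends its turn with cost at most $\mu_s$. By (2), no move raises a cost to a value above $\mu_s$. This proves the claim, and $s=h\le M$ gives $u=v$.

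(c) Let $Z=\{y\in\mathbb R^2:y\ge0,\ 2y_1\le1+y_2,\ 2y_2\le1+y_1\}$, and start at $(0,0)$. Take $f_1=5-y_1-y_2$, $f_2=y_1$ and $f_3=y_2$. Give $k-1$ further agents the cost $y_1+y_2$, and any others the cost $0$. Agent 1 is always the poorest.

At every $y\in Z$ other than $(1,1)$, one of the last two constraints is slack. So one coordinate can be raised, which helps agent 1 and harms exactly $k$ agents. Thus $f(y)$ is not $k$-stable. Also $y_1,y_2<1$ at such a point, so a change to $(1,1)$ harms $k+1$ agents and cannot be a move. □

### 4.2 A Universal Program of Bounded Price

By Lemma 2, any computation carried out by the algorithm must fit into a path of finite length. We arrange this first for an abstract machine.

A *metered program* has finitely many labelled instructions, finitely many counters holding nonnegative integers, and a *unit* $c>0$. The instruction with label $q$ has one of five forms:

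- **increment $X$:** add one to $X$ and go to $q_+$;
- **test $X$:** if $X>0$, subtract one and go to $q_+$, and otherwise go to $q_0$;
- **split:** halve $c$, double every counter and go to $q_+$;
- **skip:** go to $q_+$;
- **halt.**

The *price* of executing an instruction is the unit at the start of that execution. One skip is designated the *pay* instruction. The *payout* of a run is the total price of the executions of this instruction.

**Lemma 3.** *There are a metered program and a constant $L$ with the following property. From any enumerator $E$ one can compute an initial configuration whose run has total price at most $L$, has payout equal to the weight of $E$, and halts if and only if $E$ does. In this configuration $c=2^{-e}$ and every counter is at most $e$, for some integer $e\ge0$.*

Proof. Counter machines simulate Turing machines [15]. So there is a fixed machine $U$, without split instructions, that behaves as follows when started with an index $e$ of $E$ in one counter and zero in the others. For each number printed by $E$, it passes once through a single marked skip with that number in a counter $A$. It halts if and only if $E$ halts.

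Our program has the counters of $U$, a counter $T$, and a fixed number of scratch counters. It keeps the current label of $U$ in its finite control. It starts with $U$ in the configuration just described, $T=e$ and $c=2^{-e}$.

The program works in rounds. At the start of each round, $c=2^{-T}$, every counter of $U$ is at most $T$, and the scratch counters are zero. A round has three parts.

1. If $U$ is at its marked skip, compute $2^{T-A}$ in a scratch counter by repeated doubling, preserving $T$ and $A$. Count it down to zero, executing the pay instruction once per decrement.
2. Execute one instruction of $U$, and halt if $U$ halts.
3. Split. Then divide $T$ and every counter of $U$ by two, which restores their values. Finally increment $T$.

Part 2 raises a counter by at most one, so the conditions hold again at the next round.

The usual loops copy, subtract, double and halve counters of value at most $N$ in $O(N+1)$ instructions, and leave their auxiliary counters at zero. Hence parts 2 and 3 take $O(T+1)$ instructions. Part 1 takes $O(T+1+2^{T-A})$ instructions, because the lengths of the doublings form a geometric series.

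A round therefore has price $O((T+1)2^{-T})$, plus $O(2^{-A})$ if part 1 is executed. In that case it pays exactly $2^{T-A}\cdot2^{-T}=2^{-A}$. So the payout is $\sum_j2^{-b_j}$. Since $T$ grows by one in every round, the total price is

$$O\Big(\sum_{T\ge0}(T+1)2^{-T}+\sum_j2^{-b_j}\Big)=O(1),$$

with a constant that does not depend on $E$. □

By inserting skips we may assume that no instruction is its own successor. This at most doubles the total price.

### 4.3 The Polytope

Next we turn the program into a polytope in which only one coordinate at a time has room to grow.

**Lemma 4.** *There are an integer $n$ and a rational polytope $Z\subset\mathbb R^n$, with $0\le y_1\le1$ on $Z$, such that every enumerator $E$ has a sequence $y^0,y^1,\dots$ of rational points of $Z$, computable from $E$, with the following properties.*

*(i) If $y^t$ is not the last point, exactly one coordinate can be increased within $Z$ while the others stay fixed. Increasing it as far as possible gives $y^{t+1}$. At a last point no coordinate can be increased in this way.*

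*(ii) The sequence is finite if and only if $E$ halts.*

*(iii) The limit, or last value, of $y_1^t$ is the weight of $E$.*

Proof. We use *places*, which hold nonnegative real amounts, and *reactions*. Firing a reaction by $\theta>0$ removes $\theta$ times its left side and adds $\theta$ times its right side.

There is a place for each label $q$ and each counter $X$ of the program in Lemma 3. There is also a place $q'$ for each test label $q$, and one further place $\bot$. The *working* reactions are these.

| Instruction at $q$ | Reactions |
|---|---|
| increment $X$ | $q\to q_++3X$ |
| skip | $q\to q_+$ |
| split | $2q+\sum_X X\to q_+$ |
| test $X$ | $q+2X\to q'$, $\quad q'+X\to q_+$, $\quad q+q'\to2q_0+2X$ |
| halt | none |

We add the *idle* reactions $\bot\to\emptyset$ and $\bot\to p$, for every place $p\ne\bot$. They serve only to put the input into the starting point.

No place occurs on both sides of a reaction. So a reaction can fire if and only if all places on its left are nonempty. We always fire by the largest possible amount.

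Consider a configuration with label $q$, unit $c$ and counter values $N_X$. We encode it by the amount $c$ in $q$, the amount $(3N_X+1)c$ in each $X$, and zero elsewhere. At an encoding, only the first reaction listed for $q$ can fire, and nothing can fire if $q$ is a halt. The cases are as follows.

- **Increment or skip.** The reaction fires by $c$ and produces the next encoding.
- **Split.** Every counter place holds at least $c$, so the reaction fires by $c/2$. Then $q_+$ holds $c/2$ and each $X$ holds $(3\cdot2N_X+1)c/2$. This is the next encoding.
- **Test with $N_X\ge1$.** The first reaction fires by $c$. Now $q$ is empty, $q'$ holds $c$, and $X$ holds $(3N_X-1)c\ge2c$. Only the second reaction can fire. It fires by $c$, leaving $c$ in $q_+$ and $(3(N_X-1)+1)c$ in $X$.
- **Test with $N_X=0$.** The first reaction fires by $c/2$. Now $X$ is empty, and $q$ and $q'$ each hold $c/2$. Only the third reaction can fire. It fires by $c/2$, leaving $c$ in $q_0$ and $c$ in $X$.

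Thus the firings are forced and follow the program. During one instruction, each reaction fires by at most the price of that instruction. The reaction of the pay instruction fires by exactly its price.

Number the reactions $1,\dots,n$, with the pay reaction first. Let $B$ be the matrix whose column $a$ is the right side minus the left side of reaction $a$. Enlarge $L$ to an integer that is at least twice the number of places, and put

$$Z=\{y\in[-L,L]^n:\ By\ge0,\ \ 0\le y_1\le1\}.$$

Let $s$ encode the initial configuration for $E$. Its entries are at most $(3e+1)2^{-e}\le2$. Define $y^0$ to be $0$ on the working reactions, $s_p$ on $\bot\to p$, and $-\sum_ps_p$ on $\bot\to\emptyset$. Then $By^0=s$ and $y^0\in Z$.

When reaction $a$ fires by $\theta$, add $\theta$ to coordinate $a$. This defines the points $y^t$, and $By^t$ is the vector of current amounts. The idle coordinates never change. The working coordinates stay in $[0,L]$, and $y_1^t$ is the payout so far, which is at most $1$. So every $y^t$ lies in $Z$.

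Increasing coordinate $a$ within $\{By\ge0\}$ is the same as firing reaction $a$. The other bounds of $Z$ never shorten a firing, because $y^{t+1}\in Z$. This proves (i), and Lemma 3 gives (ii) and (iii). □

### 4.4 The Agents

It remains to choose objectives for which every move increases a single coordinate. With many donors available, we need every other direction to harm too many agents.

**Lemma 5.** *For every $k\ge1$ there is a list of at most $2n+k$ integer linear forms on $\mathbb R^n$, beginning with $y_1,\dots,y_n$, with the following property. Exactly $k$ of the forms are nonzero at any vector with one nonzero coordinate. More than $k$ are nonzero at any vector with two or more.*

Proof. For $k=1$ take the coordinates. For $k\ge2$ take every coordinate twice, together with the forms $\sum_a r^ay_a$ for $r=1,\dots,k-2$.

Let $d$ have $s\ge1$ nonzero coordinates. If $s=1$, exactly $2+(k-2)$ forms are nonzero at $d$. In general, Descartes' rule of signs shows that $\sum_ad_a\xi^a$ has at most $s-1$ positive roots. So at least $2s+(k-2)-(s-1)=k+s-1$ forms are nonzero at $d$. □

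**Proof of Theorem 3.** Take $Z$ from Lemma 4 and put $m=4n$. For each form $\ell$ in Lemma 5, create two agents with forms $\ell$ and $-\ell$. This uses at most $2k+m\le M$ agents. Give the remaining agents the zero form.

Call the form of agent $j$ $\lambda_j$, and number the agents so that $\lambda_j(y)=y_j$ for $j\le n$. Let $R\ge1$ be an integer that bounds every $|\lambda_j|$ on $Z$. Define the utilities by

$$-f_j(y)=\lambda_j(y)+3R(j-1).$$

An agent with a smaller index is strictly poorer everywhere on $Z$, and agent 1 has utility $y_1$. Lemma 4, applied to an enumerator that prints $0$ and halts, shows that the maximum of $y_1$ on $Z$ is $1$. Theorem 2(b), whose proof does not use the rule for ties, now gives the claim about Kizilkale's algorithm.

Let $x_E=y^0$, and suppose that Algorithm 1 is at $y^t$. A point $y^t+d\in Z$ is an admissible improvement for $(i,D)$ if and only if

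$$\lambda_i(d)>0,\quad\text{and every } j \text{ with } \lambda_j(d)<0 \text{ satisfies } j\in D \text{ and } j>i. \tag{3}$$

Each form of the list that is nonzero at $d$ harms exactly one of its two agents. Since $|D|=k$, Lemma 5 shows that $d=\theta e_a$ for some unit vector $e_a$ and some $\theta\ne0$.

Suppose $\theta<0$. Then agent $a$ is harmed, so (3) requires $i<a$. But then $\lambda_i(d)=d_i=0$, a contradiction. Hence $\theta>0$, and $a$ is the coordinate given by Lemma 4(i). In particular, no move is available at a last point.

Condition (3) does not depend on the size of $\theta>0$, and the gain of $i$ is strictly increasing in $\theta$. So whenever an iteration makes a move, its unique optimizer is $y^{t+1}$.

Finally, suppose $y^t$ is not the last point. The direction $e_a$ harms exactly $k$ agents, all with indices above $n$. Taking these agents as $D$ and taking $i=a$ satisfies (3). So an exhaustive rule eventually makes the move.

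The moves therefore trace the whole sequence of Lemma 4, which proves (a), (b) and (c). □

**Proof of Corollary 1.** (a) By (2), the smallest utility never falls. So its limit in a computable run is left-c.e.

Conversely, let $\alpha\in[0,1]$ be the limit of a computable nondecreasing sequence of rationals $\beta_t$. The dyadic numbers $2^{-t}\lfloor2^t\max(\beta_t,0)\rfloor$ are nondecreasing and tend to $\alpha$. Write the first of them, and each later increment, as a finite sum of numbers $2^{-b}$, and print the exponents $b$. This is an enumerator $E$ of weight $\alpha$. The run from $x_E$ that cycles through all pairs $(i,D)$ is computable, and its limit is $\alpha$.

(b) Take an uncomputable left-c.e. number $\alpha\in[0,1]$, which exists by [6]. The sequence of moves from the corresponding start is computable. A computable error bound tending to zero would let us compute $\alpha$ to any precision.

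(c) Given a Turing machine, let $E$ simulate it and, if it halts, print $0$ and halt. If the machine halts, the run from $x_E$ makes finitely many moves and gives agent 1 utility $1$. Otherwise it makes infinitely many moves, and the utility of agent 1 stays at $0$. An algorithm for either task would decide the halting problem. □

## 5 Conclusion

The iteration bound of [1] needs all $M-1$ donors, although feasible fairness is defined by pairs. With fewer donors, exact iterations on a linear problem still approach a feasibly fair vector under any exhaustive rule, but they may never stop. For $M\ge2k+m$, one fixed problem realizes every left-c.e. number in $[0,1]$ as the limiting utility of the poorest agent. No computable run can produce any other number in that interval.

We have not tried to minimize $m$, and the construction relies on solving each iteration exactly. We leave open whether uncomputable limits can be forced when $(M-m)/2<k\le M-2$. By Theorem 1, an example with $k\ge M/2-1$ would have no convex set of stable vectors of dimension greater than one.
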